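# How little can I afford? A Tight Trade-off Between Affordance Size and Intent Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

An affordance restricts a reinforcement learning agent to state-action pairs that achieve their intended outcome up to an error $\epsilon$. Small affordances make planning cheap, and they are meant to be reused across tasks. We ask how small an affordance can be if it must still serve every goal-reaching task. Suppose that there are $n$ states, that each intent names one next state, and that every goal can be reached in $D$ expected steps. We show that keeping about $n^{1+1/k}$ pairs multiplies $D$, in the worst case, by
$$1+\epsilon D+(\epsilon D)^2+\dots+(\epsilon D)^{k-1}.$$
For large $n$ and $D$, our upper and lower bounds agree within a factor of 2. They agree in the leading constant if the agent has a reset action. There is a sharp threshold at $\epsilon D=1$. Below it, $2n$ pairs lose a factor of at most $2/(1-\epsilon D)$. At the threshold, a constant factor can require $\Omega(n^2)$ pairs. In particular, every MDP of diameter $D$ has a set of $O(kn^{1+1/k})$ pairs with diameter $O(D^k)$, and neither exponent can be improved.

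## 1. Introduction

A commuter can cross a city knowing only how to get to the central station and how to get from there to each destination. This works as long as the trains go where they should. Once they are often diverted, the commuter keeps ending up in unfamiliar places and must either return to the centre each time or learn more routes. How much an agent needs to know about its possible actions depends on how reliable those actions are.

Khetarpal et al. (2020) gave reinforcement learning (RL) a vocabulary for this situation. An *intent* specifies what an action should accomplish, and an *affordance* is a set of state-action pairs at which the intent is met to a degree $\epsilon$. Neither definition refers to rewards, so that one affordance can serve many tasks. Their planning bound improves as the affordance shrinks, while their experiments show that too small an affordance loses value. This leaves open whether small affordances that serve many tasks exist at all.

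We answer this question for the kind of task in their planning experiments, in which an intent names a next state and the reward is at a goal state. The affordance must be chosen before the goal is known. With $n$ states, keeping one optimal policy per goal takes up to $n(n-1)$ pairs. With deterministic dynamics, the commuter's strategy takes fewer than $2n$ pairs and at most doubles the longest travel time $D$. We find that everything in between is governed by the product $\epsilon D$, which bounds the expected number of failed intents on an optimal trip.

After setting up the problem (Sec. 3), we construct small affordances and bound their value loss (Sec. 4). We then prove a matching lower bound (Sec. 5) and describe the threshold at $\epsilon D=1$ (Sec. 6).

## 2. Background

Let $M=\langle\mathcal S,\mathcal A,r,P,\gamma\rangle$ be a finite Markov Decision Process (MDP) with $n=|\mathcal S|\ge2$ states. For $F\subseteq\mathcal S\times\mathcal A$, let $T_F(s,t)$ be the least expected time to reach $t$ from $s$ using only pairs in $F$. Policies may be randomized and history dependent. Following Jaksch et al. (2010), the *diameter* of $F$ is
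$$\operatorname{diam}(F)=\max_{s,t}T_F(s,t).$$
We use one standard fact. If $T_F(\cdot,t)$ is finite everywhere, then a single deterministic stationary policy attains it from all states (Bertsekas & Tsitsiklis, 1991; Puterman, 1994).

In the framework of Khetarpal et al. (2020), each action $a$ has an intent $I_a:\mathcal S\to\mathrm{Dist}(\mathcal S)$. It is satisfied to degree $\epsilon$ at $s$ if $I_a(s)$ and $P(\cdot|s,a)$ are within total variation distance $\epsilon$. An affordance is any set $\mathcal{AF}$ of pairs at which this holds. Every subset of an affordance is therefore an affordance.

## 3. Affordances for All Goals

We consider *point intents*, for which $I_a(s)$ is concentrated on one state $f(s,a)$. Such an intent is satisfied to degree $\epsilon$ exactly when $P(f(s,a)|s,a)\ge1-\epsilon$. We assume nothing about where a failed action leads.

**Definition 1** ($(\epsilon,D)$-affordance): *For $\epsilon\in(0,1]$ and $D\ge1$, an $(\epsilon,D)$-affordance is a set $\mathcal{AF}$ of pairs that satisfy point intents to degree $\epsilon$ and have $\operatorname{diam}(\mathcal{AF})\le D$. Its root $o$ is a state minimizing the return time $\rho=\max_sT_{\mathcal{AF}}(s,o)$. It has a reset if $\rho=1$.*

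We always have $\rho\le D$. The case $\epsilon=1$ covers every MDP of diameter at most $D$, and hence affordances for arbitrary intents as well.

**Definition 2** (Stretch): *The stretch of $F\subseteq\mathcal{AF}$ is $\operatorname{diam}(F)/D$. The worst-case stretch $W_{\epsilon,D}(n,m)$ is the supremum, over $(\epsilon,D)$-affordances on $n$ states, of the least stretch of a subset with at most $m$ pairs.*

Stretch measures value loss in the following sense.

**Remark 1.** In the task with goal $t$, let $t$ be absorbing with reward 1 per step, and let all other rewards be 0. If $\tau$ is the hitting time of $t$, the optimal value within a set $F$ of finite diameter is
$$V_F^*(s)=\frac1{1-\gamma}-\min_\pi\mathbb E\sum_{i<\tau}\gamma^i .$$
The minimum is over finitely many policies. It lies in $[0,T_F(s,t)]$ and tends to $T_F(s,t)$ as $\gamma\uparrow1$. Hence
$$\operatorname{diam}(F)-D\;\le\;\sup_{t,\gamma}\|V^*_{\mathcal{AF}}-V^*_F\|_\infty\;\le\;\operatorname{diam}(F).$$

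**Illustration.** Suppose that every state offers an action "go to $t$" for every $t$. It succeeds with probability $1/D$ and otherwise drops the agent at a uniformly random state. Repeating it reaches $t$ within $D$ expected steps. Now keep only the pairs that lead to or from one hub. When $n$ is large, a goal takes about $D$ tries, and each try needs a return to the hub of about $D$ steps. The strategy that doubles the diameter of a deterministic environment squares it here.

Throughout, we write
$$\lambda=\epsilon D,\qquad \sigma_k(x)=1+x+\dots+x^{k-1},\qquad\sigma_0(x)=0.$$

## 4. Value Loss Analysis

**Theorem 1.** *For every integer $k\ge1$, every $(\epsilon,D)$-affordance has a subset $F$ with*
$$|F|\le kn^{1+1/k}+(\lceil kD\rceil+1)\,n
\qquad\text{and}\qquad
\operatorname{diam}(F)\le D\,\sigma_k(\lambda)+\rho\,\sigma_{k-1}(\lambda).$$
*If $\epsilon=1$, the second term in the size can be replaced by $2n$.*

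We prove this in Appendix A.2. By Remark 1, the diameter bound also bounds the value loss for every goal and every discount factor. Nothing depends on the number of actions. Given an optimal policy for each goal, the construction is a simple sampling procedure that meets the size bound in expectation.

As in Thorup & Zwick (2005), we sample $k$ nested sets of landmarks. For each goal we keep its optimal policy on the states that are closer to it than the nearest landmark of the next sparser set. In a graph, a shortest path from that landmark never leaves this neighbourhood. In an MDP the agent may leave it on almost every attempt.

Two observations control the damage. First, an attempt that lasts long must succeed with good probability, because a failed attempt ends no closer to the goal than the landmark. Keeping the intended path makes an attempt last about $1/\epsilon$ steps unless it succeeds earlier. Second, if the landmark is almost as far from the goal as any state can be, it is better to start from the root. Without this choice, the analysis gives powers of $1+\lambda$ and misses the threshold.

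## 5. Affordance Size Lower Bound

We now show that the whole geometric sum is necessary.

**Theorem 2.** *Let $k\ge2$, $\epsilon\in(0,1]$, $D>3$ and $n\ge k^2D$. Put*
$$\mu=\epsilon(D-3),\qquad B=\big\lfloor (n/(k^2D))^{1/(k-1)}\big\rfloor .$$
*There is an MDP with $n$ states and $n$ actions that has an $(\epsilon,D)$-affordance with a reset, and in which every $F\subseteq\mathcal S\times\mathcal A$ satisfies*
$$\operatorname{diam}(F)\;\ge\;\frac{(D-3)\,\sigma_k(\mu)}{1+\sigma_k(\mu)\,|F|/B^k}.$$

The construction is in Appendix A.3. Its intents do not depend on the current state, so they are of the "funneling" type singled out by Khetarpal et al. (2020). A failed action drops the agent at a random state of a large room. The full affordance lets it resume from there, but a small affordance can provide for this in only a small fraction of the room.

Our main result combines the two theorems.

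**Corollary 1.** *Fix $k\ge2$, $\epsilon\in(0,1]$ and $D>3$. Let $m=m(n)$ satisfy $m\ge(k+1)n^{1+1/k}$ and $m=o(n^{1+1/(k-1)})$. As $n\to\infty$,*
$$(1-3/D)^k\,\sigma_k(\lambda)-o(1)\;\le\;W_{\epsilon,D}(n,m)\;\le\;\sigma_k(\lambda)+\sigma_{k-1}(\lambda)\;\le\;2\sigma_k(\lambda).$$
*For affordances with a reset, the same lower bound holds and the upper bound improves to $(1+1/D)\,\sigma_k(\lambda)$.*

*Proof.* For large $n$, the set in Theorem 1 has at most $m$ pairs. In Theorem 2 we have $B^k=\Theta(n^{1+1/(k-1)})$, so $m/B^k\to0$. Finally, $\sigma_k(\mu)\ge(1-3/D)^{k-1}\sigma_k(\lambda)$. ∎

The trade-off is thus a staircase. Between $n^{1+1/k}$ and $n^{1+1/(k-1)}$, extra pairs buy almost nothing in the worst case. For general MDPs ($\epsilon=1$), the worst-case diameter on this step is $(1+O(k/D))D^k$, with or without a reset.

## 6. A Threshold for Intent Precision

The sum $\sigma_k(\lambda)$ stays bounded as $k$ grows exactly when $\lambda<1$. This is also where affordances of linear size stop being sufficient.

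**Theorem 3.**

1. *If $\lambda<1$, every $(\epsilon,D)$-affordance has a subset with at most $2(n-1)$ pairs and diameter at most $(D+\rho)/(1-\lambda)$.*
2. *If $\lambda\ge1$, then $W_{\epsilon,D}(n,m)\ge n\min\{n,D\}/(12m)$ for all $n\ge2$ and $m\ge1$.*
3. *For every $\lambda$ and every integer $b\ge1$, every $(\epsilon,D)$-affordance has a subset with at most $(b+1)n$ pairs and diameter at most $\lceil n/b\rceil(D+\rho)$.*

The proof is in Appendix A.4. We note three consequences.

First, part 1 is essentially optimal. Fix $\epsilon$ and $D>3$, and allow $n^{1+o(1)}$ pairs. Theorem 2 then applies for every $k$. If $\mu<1$, the limiting stretch is at least $(1-3/D)/(1-\mu)$. If $\mu\ge1$, the stretch tends to infinity with $n$.

Second, the term of order $nD$ in Theorem 1 cannot be removed. At $\lambda=1$ that theorem gives stretch $2k-1$, which by part 2 requires $\Omega(n\min\{n,D\}/k)$ pairs.

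Third, parts 2 and 3 settle the case of long trips. If $D\ge n$ and $\lambda\ge1$, then
$$W_{\epsilon,D}(n,m)=\Theta(n^2/m)\qquad\text{for }2n\le m\le n^2 .$$
For example, take $D=n$ and a budget of $2n$ pairs. The worst-case stretch is at most 200 when $\epsilon=0.99/n$, and at least $n/24$ when $\epsilon=1/n$.

## 7. Related Work

Khetarpal et al. (2020) bound the loss from planning with a given affordance. Khetarpal et al. (2021) extend these bounds to options, and Khetarpal et al. (2026) study affordances shared by many tasks, assuming that a small set of task-agnostic intents is supplied. Action pruning across tasks has also been studied by Sherstov & Stone (2005), Rosman & Ramamoorthy (2012) and Abel et al. (2015). We know of no earlier worst-case trade-off between the number of retained pairs and the diameter under stochastic dynamics.

Landmarks have a long history in planning for many goals (Kaelbling, 1993). The closest structure to ours is the airport hierarchy of Moore et al. (1999), which stores each goal's policy on a neighbourhood whose size depends on the goal's rank. Isaza et al. (2008) likewise use a local policy near the goal and fall back on a coarser one when the agent leaves that region. Their loss bounds depend on how accurate a given abstraction is, whereas ours hold for every instance.

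With deterministic dynamics, our question is about graph spanners. The factor 2 from an in-tree and an out-tree is folklore, and Choudhary & Gold (2018) study subgraphs that preserve a directed diameter within smaller factors. Roundtrip spanners achieve stretch $2k-1$ with $O(kn^{1+1/k}\log n)$ edges (Cen et al., 2020). The nested sampling in Theorem 1 and its size estimate are due to Thorup & Zwick (2005). These results rely on following a path without deviation, and Theorem 2 shows that their stretch bounds fail for MDPs. Unlike the usual spanner lower bounds, it needs no girth conjecture.

The factor $1/(1-\epsilon D)$ in Theorem 3(1) also appears in perturbation bounds for the diameter (e.g., Boone, 2025, Lemma D.7). Theorem 3(3) combines the basic-solution argument for constrained MDPs (Altman, 1999) with a local stopping rule in the style of Lovász & Winkler (1995).

## 8. Discussion and Future Work

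The precision of an intent determines more than the error of a model. It also determines how much of an affordance can be discarded before the task is known. Our results matter when actions are numerous, as with large libraries of skills, since otherwise the full affordance already has linear size.

Some gaps remain. Without a reset, the bounds in Corollary 1 differ by a factor of up to 2 for large $D$. The corollary also holds $k$, $\epsilon$ and $D$ fixed. In particular, for fixed $D$ above the threshold, we do not determine how fast the stretch of a near-linear affordance grows with $n$. Finally, our constructions use the true dynamics. Finding such an affordance from experience, without first modelling all the pairs that it discards, is a natural next step.

## A. Appendix: Proofs

### A.1. Notation and Restarts

Write $\theta=1-\epsilon$, with the convention $\theta^0=1$. For a goal $t$, let $h_t=T_{\mathcal{AF}}(\cdot,t)$, and let $\pi_t$ be a deterministic stationary policy attaining it. To *keep $\pi_t$ on $K$* means to put $(v,\pi_t(v))$ in $F$ for all $v\in K\setminus\{t\}$. The *intended path* from $u$ is given by $u_0=u$ and $u_{i+1}=f(u_i,\pi_t(u_i))$. It stops if it reaches $t$, which it need not do.

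An *attempt* from $u$ runs a policy within $F$ from $u$ until a stopping time $\tau$.

**Lemma 1.** *Suppose that $T_F(s,u)\le L$ for all $s$, and that some attempt from $u$ ends at $t$ with probability at least $q>0$. Then $T_F(s,t)\le(L+\mathbb E\tau)/q$ for all $s$.*

*Proof.* Repeatedly travel to $u$ and run the attempt, until one attempt ends at $t$. Round $i$ takes place with probability at most $(1-q)^{i-1}$. Given the past, its expected length is at most $L+\mathbb E\tau$. Summing over $i$ gives the bound. ∎

### A.2. Proof of the Value Loss Bound (Theorem 1)

We first analyze one attempt.

**Lemma 2.** *Let $u\ne t$, $0<H\le h_t(u)$ and $\ell\ge1$. Let $K$ consist of the states $v\ne t$ that satisfy $h_t(v)<H$ or are among the first $\ell$ states of the intended path from $u$. Suppose that $F$ keeps $\pi_t$ on $K$, that $T_F(s,u)\le L$ for all $s$, and that*
$$\beta:=1-\frac{\epsilon h_t(u)}{1+\epsilon H}$$
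*is positive and at least $\theta^\ell$. Then for all $s$,*
$$1+\epsilon T_F(s,t)\le\frac{1+\epsilon L}{\beta}.$$

*Proof.* Follow $\pi_t$ from $u$ until the first time $\tau$ at which the state $X_\tau$ is outside $K$. Let $q=\Pr(X_\tau=t)$. Since $t\notin K$, the time $\tau$ is at most the hitting time of $t$. Every other state outside $K$ has $h_t\ge H$. The strong Markov property gives
$$h_t(u)=\mathbb E\tau+\mathbb E\,h_t(X_\tau)\ge\mathbb E\tau+(1-q)H.\tag{1}$$

Let $N$ be the smaller of $\ell$ and the number of steps that the intended path takes to reach $t$. For $i<N$, the first $i$ transitions are all as intended with probability at least $\theta^i$, and in that case $\tau>i$. Thus $\mathbb E\tau\ge(1-\theta^N)/\epsilon$. Either $N=\ell$, or $u_N=t$ and so $q\ge\theta^N$. In both cases,
$$\mathbb E\tau\ge\frac{1-\max\{q,\theta^\ell\}}{\epsilon}.\tag{2}$$

If $q<\beta$, then (1), (2) and $H>0$ would give
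$$h_t(u)>(1-\beta)(1/\epsilon+H)=h_t(u).$$
Hence $q\ge\beta$. By Lemma 1, inequality (1) and $h_t(u)\ge H$,
$$T_F(s,t)\le\frac{L+h_t(u)-(1-q)H}{q}=H+\frac{L+h_t(u)-H}{q}\le H+\frac{L+h_t(u)-H}{\beta}.$$
Multiply by $\epsilon$, add 1, and use $\beta(1+\epsilon H)=1+\epsilon H-\epsilon h_t(u)$. ∎

**Parameters.** Put
$$c=1+\epsilon\rho,\qquad g_j=1+\epsilon\big(D\sigma_j(\lambda)+\rho\,\sigma_{j-1}(\lambda)\big).$$
Then $g_1=1+\lambda$ and
$$g_j=\lambda g_{j-1}+c\qquad(j\ge2).\tag{3}$$
Since $1\le c\le g_1\le g_2\le\cdots$, equation (3) gives $g_j\le(1+\lambda)^j$. Let $\ell=\lceil kD\rceil$, or $\ell=1$ if $\epsilon=1$. For $j\le k$ we have
$$\theta^\ell\le e^{-k\lambda}\le1/g_j.\tag{4}$$

**Construction.** Let $R_k=\mathcal S$. For $j=k,\dots,2$, form $R_{j-1}$ by retaining each state of $R_j$ independently with probability $n^{-1/k}$. States then lie in $R_j$ independently, each with probability $p_j=n^{j/k-1}$.

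For $t\in R_1\cup\{o\}$, keep $\pi_t$ on all of $\mathcal S$.

Every other goal $t$ lies in $R_j\setminus R_{j-1}$ for a unique $j\ge2$. Let $v_t$ minimize $h_t$ over $R_{j-1}\cup\{o\}$, and put $H=h_t(v_t)>0$. Choose the starting state
$$u=\begin{cases}v_t&\text{if }1+\epsilon H\le g_j/g_{j-1},\\ o&\text{otherwise.}\end{cases}$$
In both cases $H\le h_t(u)$. Keep $\pi_t$ on the set $K$ of Lemma 2.

**Diameter.** We show by induction on $j$ that $1+\epsilon T_F(s,t)\le g_j$ for all $s$ and all $t\in R_j\cup\{o\}$. This holds for $j=1$, and moreover $T_F(s,o)\le\rho$. Since $g_{j-1}\le g_j$, it remains to consider $t\in R_j\setminus(R_{j-1}\cup\{o\})$.

- In the first case of the construction, $h_t(u)=H$, so $\beta=1/(1+\epsilon H)\ge g_{j-1}/g_j$. By induction we may take $1+\epsilon L=g_{j-1}$.
- In the second case, $h_t(o)\le D$ and (3) give $\beta\ge1-\lambda g_{j-1}/g_j=c/g_j$. We may take $1+\epsilon L=c$.

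In each case $\beta\ge1/g_j\ge\theta^\ell$ by (4), and Lemma 2 yields $1+\epsilon T_F(s,t)\le g_j$. Taking $j=k$ gives the diameter bound for every outcome of the sampling.

**Size.** The root contributes at most $n$ pairs, and the intended paths contribute at most $n\ell$ in total. The goals in $R_1$ contribute at most $n\cdot np_1=n^{1+1/k}$ in expectation.

Now fix $j\ge2$ and $t$, and list the other states in a fixed order of nondecreasing $h_t$. The states with $h_t<H$ all come before any member of $R_{j-1}$. The length of the longest initial segment that avoids $R_{j-1}$ has mean at most $1/p_{j-1}$, and it is independent of the event $t\in R_j$. Summing over $t$, level $j$ contributes at most $np_j/p_{j-1}=n^{1+1/k}$ further pairs in expectation.

Thus $\mathbb E|F|\le kn^{1+1/k}+(\ell+1)n$, and some outcome meets this bound. ∎

### A.3. Proof of the Lower Bound (Theorem 2)

Put $d=D-3$ and $G_j=\sigma_{j+1}(\mu)$. Then
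$$G_0=1,\qquad G_j=\mu G_{j-1}+1,\qquad G_{j-1}<G_j\le e^{j\mu}.\tag{5}$$

**Flights.** For $1\le w<w'$, the *flight* from $w$ to $w'$ is the sequence $w=w_0<\dots<w_N=w'$ with $w_{i+1}=\min\{w',w_i/\theta\}$. If $\theta=0$, it has a single step. We have $w_i/w_{i+1}\ge\theta$ and $N\le1+\ln(w'/w)/\epsilon$. Moreover,
$$\sum_{i<N}\frac1{w_i}\le\frac1\epsilon\Big(\frac1w-\frac1{w'}\Big)+\frac1{w'}.\tag{6}$$
Indeed, $1/w_i=(1/w_i-1/w_{i+1})/\epsilon$ for $i<N-1$, and $1/w_{N-1}\le(1/w_{N-1}-1/w')/\epsilon+1/w'$.

**States.** Each state $s$ has a height $w(s)$. The root $o$ has height 1 and forms the only *room* of level 0. Its child is the only room of level 1. For $1\le j<k$, each room of level $j$ has $B$ child rooms. For $1\le j\le k$, each of the $B^{j-1}$ rooms of level $j$ consists of $B^{k-j}$ states of height $G_j$. In particular, the rooms of level $k$ are singletons.

Each state $x$ in a room of level $j\ge1$ has its own *ladder*, a path from $o$ to $x$ through new interior states. The heights along it follow the flight from 1 to $G_{j-1}$ and then the flight from $G_{j-1}$ to $G_j$. The state where the two flights meet is the *gate*. For $j=1$, the lower flight is empty and the gate is $o$.

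Every state $z\ne o$ lies on exactly one ladder. Let $C(z)$ be the room containing the top of that ladder, and let $C^-(z)$ be the parent of $C(z)$.

**Actions.** For each state $z$ there is an action $a_z$, whose intent in every state is to arrive at $z$. The reset $a_o$ is *enabled* everywhere and always succeeds. For $z\ne o$, the action $a_z$ is enabled:

- at the predecessor of $z$ on its ladder;
- at every state of $C^-(z)$, provided that $z$ is below the gate, at the gate, or one step above it.

When enabled at $s$, it leads to $z$ with probability $\min\{1,w(s)/w(z)\}$. Otherwise it fails and leads to a uniformly random state of $C^-(z)$. An action that is not enabled leads to $o$.

Let $\mathcal{AF}$ be the set of enabled pairs. The states of $C^-(z)$ have the same height as the gate, so every enabled pair succeeds with probability at least $\theta$.

By (5), each ladder has at most $2+kd$ states other than $o$. The number of states is therefore at most
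$$1+k(2+kd)B^{k-1}\le k^2DB^{k-1}\le n.$$
We reach exactly $n$ by adding padding states $z$ of height 1, for which $a_z$ is enabled only at $o$ and always succeeds.

**Lemma 3.** $\operatorname{diam}(\mathcal{AF})\le D$.

*Proof.* The root and the padding states can be reached in two steps. Let the goal $z$ lie on a ladder of level $j$. An agent climbing a flight from height $w$ gets to $w_i$ without failing with probability $w/w_i$.

Reset, and climb the lower flight until reaching $z$, reaching the gate, or failing. By (6), the climb takes at most $(1-1/G_{j-1})/\epsilon+1$ expected steps.

If $z$ is at or below the gate, one more step reaches it with certainty after a failure. By (5), $\mu+1/G_{j-1}=G_j/G_{j-1}>1$. The total is therefore at most $\mu/\epsilon+3=D$.

If $z$ is above the gate, the agent is now at the gate or in $C^-(z)$. From either it can start the upper flight, and each failure returns it to $C^-(z)$. Each try reaches the top with probability $G_{j-1}/G_j$ and passes through $z$ on the way. By (6), all tries together take at most $(G_j/G_{j-1}-1)/\epsilon+1$ expected steps. The total is at most
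$$3+\frac{G_j-1}{\epsilon\,G_{j-1}}=3+\frac\mu\epsilon=D.\qquad∎$$

**Choosing a hard goal.** Fix $F\subseteq\mathcal S\times\mathcal A$. For a room $\{t\}$ of level $k$, let $C_0=\{o\},C_1,\dots,C_k=\{t\}$ be its chain of ancestors. For $1\le j<k$, call $s\in C_j$ *open* if $F$ contains an enabled pair $(s,a_z)$ with $C(z)=C_{j+1}$. Let $\eta_j$ be the fraction of $C_j$ that is open, and let $\eta=\sum_j\eta_j$.

Choose $t$ uniformly at random. A given pair $(s,a_z)$ can make $s$ open for only one value of $j$, and only if $C_{j+1}=C(z)$. This event has probability $B^{-j}$, and the pair then adds at most $B^{j-k}$ to $\eta$. Hence $\mathbb E\eta\le|F|/B^k$. Fix a goal $t$ with $\eta\le|F|/B^k$.

**A potential.** Set $\Phi(s)=w(s)$ if $s=t$, if $s$ is open, or if $s$ is an interior state of a ladder whose top lies in $C_1\cup\dots\cup C_k$. Set $\Phi(s)=1$ otherwise. Then $1\le\Phi\le w$, $\Phi(o)=w(o)=1$ and $\Phi(t)=G_k$.

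**Lemma 4.** *Let $\delta=\epsilon(1+\eta G_{k-1})$. For every $(s,a)\in F$,*
$$\sum_{s'}P(s'|s,a)\,\Phi(s')\le\Phi(s)+\delta .$$

*Proof.* Resets, actions that are not enabled, and moves to padding states all lead to a state with $\Phi=1$, so the claim holds for them. Consider any other pair $(s,a_z)\in F$.

A failure has probability at most $\epsilon$ and leads to a uniform state in a room of level less than $k$. The mean of $\Phi$ on any such room is at most $1+\eta G_{k-1}$. Failures thus contribute at most $\delta$.

Success contributes $\min\{1,w(s)/w(z)\}\,\Phi(z)$. If $\Phi(z)=1$, this is at most $1\le\Phi(s)$. Otherwise $C(z)=C_j$ for some $j\ge1$, and the contribution is at most $w(s)$. Since the pair is enabled, $s$ is the root, an interior state of the ladder of $z$, or a state of $C_{j-1}$ with $j\ge2$. In the last case, the pair itself makes $s$ open. In all three cases $w(s)=\Phi(s)$. ∎

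Now take any policy within $F$ that starts at $o$ and reaches $t$ at a time $\tau$ with finite mean. By Lemma 4, $\mathbb E\,\Phi(X_{\min\{\tau,i\}})\le1+\delta\,\mathbb E\tau$ for every $i$. Letting $i\to\infty$ gives $G_k\le1+\delta\,\mathbb E\tau$. By (5),
$$T_F(o,t)\ge\frac{G_k-1}{\delta}=\frac{d\,G_{k-1}}{1+\eta\,G_{k-1}}.$$
Since $G_{k-1}=\sigma_k(\mu)$ and $\eta\le|F|/B^k$, this proves Theorem 2. ∎

### A.4. Proof of the Threshold (Theorem 3)

**Part 1.** Fix $t\ne o$, and let $N\le\infty$ be the number of steps that the intended path from $o$ takes to reach $t$. As in Lemma 2,
$$D\ge h_t(o)\ge(1-\theta^N)/\epsilon .$$
Thus $\theta^N\ge1-\lambda>0$, and $N$ is finite.

Consider the directed graph with an edge $s\to f(s,a)$ for each $(s,a)\in\mathcal{AF}$. By the above, a breadth-first tree from $o$ spans all states. Let $F$ contain one pair for each tree edge, and keep $\pi_o$ on $\mathcal S$. Then $|F|\le2(n-1)$.

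The depth $N'$ of $t$ in the tree is at most $N$. Attempt to follow the tree path to $t$, stopping at $t$ or at the first unintended transition. Let $q_i$ be the probability that the first $i$ steps are as intended. Then $q:=q_{N'}\ge\theta^{N'}\ge1-\lambda$, and
$$\frac{\mathbb E\tau}{q}=\sum_{i<N'}\frac{q_i}{q_{N'}}\le\sum_{i=1}^{N'}\theta^{-i}=\frac{\theta^{-N'}-1}{\epsilon}\le\frac{D}{1-\lambda}.$$
Lemma 1 with $L=\rho$ gives $T_F(s,t)\le(D+\rho)/(1-\lambda)$.

**Part 2.** Since $\epsilon\ge1/D$, it suffices to construct a $(1/D,D)$-affordance. Let
$$\ell=\min\{\lfloor D\rfloor,\lfloor n/2\rfloor\}\ge\min\{n,D\}/3 .$$
Take a ring of states $c_0,\dots,c_{\ell-1}$ and $n-\ell\ge n/2$ further states, called leaves. The successor of $c_i$ is $c_{(i+1)\bmod\ell}$, and the successor of every leaf is $c_0$.

All actions are afforded everywhere, and all intend to move to the successor. One action does so with certainty. For each leaf $t$, an action $a_t$ *jumps* to $t$ with probability $1/D$ and otherwise moves to the successor. A leaf can be reached in $D$ expected steps, and a ring state in at most $\ell\le D$ steps.

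Let $|F|\le m$. For some leaf $t$, the action $a_t$ is kept at only $x\le2m/n$ states. Consider a policy within $F$ that starts at $c_0$ and reaches $t$ at a time $\tau$ with finite mean. Let $U$ count the uses of $a_t$ in these $\tau$ steps, and let $J$ count all jumps. Each use of $a_t$ reaches $t$ with probability $1/D$, and no other action reaches it, so $\mathbb EU=D$. Also $\mathbb EJ\le\mathbb E\tau/D\le\mathbb E\tau/\ell$.

The last step is a jump, so cutting after each jump divides the trajectory into $J$ segments. Within a segment the agent follows successors. In a segment of $i$ steps, it therefore acts at most $i/\ell+1$ times in any one state. Hence $U\le x(\tau/\ell+J)$. Taking expectations gives $D\le2x\,\mathbb E\tau/\ell$, and so
$$\frac{\mathbb E\tau}{D}\ge\frac{\ell}{2x}\ge\frac{n\min\{n,D\}}{12m}.$$

**Part 3.** Keep $\pi_o$ on $\mathcal S$, and split the states into at most $b$ groups of size at most $\lceil n/b\rceil$. Fix a group, and let $\nu$ be the uniform distribution on it. Consider the linear program that minimizes $\sum_{s,a}x(s,a)$ over $x\ge0$ indexed by $\mathcal{AF}$, subject to
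$$\sum_ax(s,a)+\nu(s)=\mathbf 1[s=o]+\sum_{s',a}x(s',a)P(s|s',a)\qquad(s\in\mathcal S).\tag{7}$$
Draw $t\sim\nu$ and follow $\pi_t$ from $o$ to $t$. The expected numbers of uses of the pairs form a feasible solution of value at most $D$. There are $n$ constraints, so a basic optimal solution $x$ has at most $n$ nonzero entries. Add its support to $F$.

Let $y(s)$ be the left side of (7). Define an attempt from $o$ which, in state $s$, stops with probability $\nu(s)/y(s)$ and takes action $a$ with probability $x(s,a)/y(s)$. By (7), it visits only states with $y>0$. If $Q$ is its substochastic transition matrix, then (7) reads $y=\mathbf 1_o+yQ$. Iterating shows that the expected visit counts $y'=\sum_{i\ge0}\mathbf 1_oQ^i$ satisfy $y'\le y$.

The attempt therefore takes at most $\sum_{s,a}x(s,a)\le D$ expected steps, and it stops almost surely. It stops at $s$ with probability $y'(s)\nu(s)/y(s)\le\nu(s)$. Both sides sum to 1, so the stopping distribution is $\nu$. Lemma 1 now gives $T_F(s,t)\le\lceil n/b\rceil(D+\rho)$ for every $t$ in the group. Doing this for all groups uses at most $(b+1)n$ pairs in total. ∎
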